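# Optimal Rates under Nonclassical Outcome Measurement Error that Varies with Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an additive regression whose outcome is misreported through an unknown monotone mechanism that may vary with $q$ continuous controls. The additive components are $\alpha$-Hölder in at most $d$ variables, and the induced link is $\beta$-Hölder in the controls, with $\beta\le1$. We show that the minimax $L^2$ rate is
$$\max\{n^{-1/(2+d/\alpha)},\ n^{-2/(3+d/\alpha+q/\beta)}\}.$$
The weighted sieve rank estimator of Breunig and Martin attains this rate without a logarithmic factor. The link may be discontinuous, and the errors need only a moment of order above two. Without controls, the result removes the ill-posedness factor and the tangential cone condition from their convergence theorem.

*Keywords:* nonclassical measurement error, rank estimation, sieve estimation, minimax rates.

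## 1. Introduction

Survey respondents round, exaggerate and understate, and they do so in ways that depend on characteristics such as age or numeracy. Let the latent outcome satisfy
$$Y^*=g(Z)+m(W)+U,\tag{1.1}$$
where $g$ is the function of interest and $W\in[0,1]^q$ collects the controls that affect reporting. Only a report $Y$ of $Y^*$ is observed. Breunig and Martin (2020), henceforth BM, reduce this model to
$$\mathbf E[Y\mid Z,W]=H(g(Z),W),\tag{1.2}$$
with an unknown link $H$ that increases in its first argument.

BM estimate an additive $g$ by maximizing a rank criterion over a sieve of dimension $K$. For absent or discrete controls, their Theorem 3.2 gives the rate
$$\max\{\tau_K\sqrt{K/n},\ K^{-\alpha/d_z}\},\qquad d_z=\dim Z,$$
under a tangential cone condition. Here $\tau_K$ measures ill-posedness, and the resulting rates deteriorate with its growth. For continuous controls they propose a kernel-weighted criterion but give no theory.

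We analyze the weighted criterion with bandwidth $s$ under primitive conditions and prove
$$\|\widehat g-g\|=O_p\Big(\sqrt{K/n}+\big(K/(n^2s^q)\big)^{1/3}+s^\beta+K^{-\alpha/d}\Big).\tag{1.3}$$
No measure of ill-posedness appears. The reason is a global stability inequality, which bounds the squared distance between two normalized additive functions by the extent to which their orderings disagree.

We then show that, with the best $K$ and $s$, no estimator improves on (1.3). Controls leave the usual nonparametric rate intact exactly when $q/\beta\le1+d/\alpha$. Beyond this threshold they cost a power of $n$, which we determine.

**Literature.** Rank estimation of monotone index models goes back to Han (1987) and Cavanagh and Sherman (1998). Abrevaya and Shin (2011) use kernel weights to remove a control from a parametric index. Cattaneo, Jansson and Nagasawa (2025) study small bandwidths for convex pairwise criteria. Fan et al. (2020) obtain the rate $\sqrt{K/n}$ for linear indices of growing dimension, assuming a twice differentiable projected criterion with a well-conditioned Hessian. Clémençon, Lugosi and Vayatis (2008) and Wang et al. (2024) bound the excess ranking risk over nonparametric classes.

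The closest optimality result is that of Horowitz and Mammen (2007). They obtain $n^{-\alpha/(2\alpha+1)}$ for scalar additive components by penalized least squares. Their link has slope bounded below, has $\alpha\ge2$ derivatives and does not depend on controls, and their errors are subexponential. Thus our exponent for $q=0$ is known for smooth links. To our knowledge, its attainment by the sieve rank estimator and the minimax rate for $q\ge1$ are new.

Several ideas in the proofs have precedents. The stability inequality quantifies the uniqueness of additive representations (Debreu, 1960). Its proof adapts arguments from monotonicity testing (Ergün et al., 2000), linearity testing (Blum, Luby and Rubinfeld, 1993) and Hyers (1941). Covering $L^2$ balls of a local sieve in supremum norm follows Birgé and Massart (1998). The cube root in (1.3) has the same origin as in Kim and Pollard (1990). The lower bound perturbs design and regression jointly, as in Robins et al. (2009) and Kennedy et al. (2024), and treats isolated observations as in Shen et al. (2020).

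Section 2 states the assumptions and the stability inequality. Section 3 gives the upper and lower bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2. Model Setup and Identification

Let $Z$ take values $z=(z_1,z_2)$ in $\mathcal Z=[0,1]^{d_1}\times[0,1]^{d_2}$, and put $d=\max(d_1,d_2)$. The case $q=0$ means that there are no controls. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, $|w|$ for the maximum norm of a vector, and $|A|$ for the Lebesgue measure of a set.

Fix $\kappa\in(0,1)$, $B\ge1$, $p>2$ and $\beta\in(0,1]$. Positive constants $c,C$ depend only on these numbers, the dimensions, and the sieve degree and smoothness introduced in Section 3.

**Assumption 1 (Reporting).** Model (1.1) holds with $Z\perp\!\!\!\perp U\mid W$, and $\mathbf E[Y\mid Y^*,Z,W]=h(Y^*,W)$ with $h(\cdot,w)$ nondecreasing.

These are the exclusion, monotonicity and exogeneity conditions of BM. Iterated expectations give (1.2) with $H(t,w)=\mathbf E[h(t+m(w)+U,w)\mid W=w]$. Let $V=Y-H(g(Z),W)$.

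**Assumption 2 (Link).** For $t'\le t$ in $[\inf g,\sup g]$ and $w,w'$ in the support of $W$:

1. $|H(t,w)|\le B$ and $H(t,w)-H(t',w)\ge\kappa(t-t')$;
2. $|H(t,w)-H(t,w')|\le B|w-w'|^\beta$.

Moreover, $\mathbf E[|V|^p\mid Z,W]\le B^p$.

The first condition is a quantitative form of strict monotonicity. It does not require continuity in $t$.

**Assumption 3 (Design).** The conditional density of $Z$ given $W$ is at least $\kappa$. The marginal densities of $Z$ and of $W$, and the conditional density of $g(Z)$ given $W$, are at most $B$.

None of these densities needs to be smooth. The last bound is the conditional version of Assumption 6(v) in BM.

**Assumption 4 (Additivity).** We have $g(z)=g_1(z_1)+g_2(z_2)$ with $\int g=0$, $\|g\|=1$ and $\|g\|_\infty\le B$. There are intervals $I_1,I_2$ such that $|\{g_k\in A\}|\ge\kappa|A|$ for all Borel sets $A\subset I_k$, and for all $z$,
$$\operatorname{dist}(g_1(z_1),I_1)\le|I_2|-\kappa,\qquad \operatorname{dist}(g_2(z_2),I_2)\le|I_1|-\kappa.$$

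Additivity is Assumption 5(i) in BM. We fix location and scale as Horowitz and Mammen (2007) do. The interval condition holds, for some $\kappa$, whenever both components are Lipschitz and nonconstant. Indeed, the coarea formula and the isoperimetric inequality in the cube give the density bound on every compact interval interior to the range of $g_k$.

For $\eta\ge0$, we measure the disagreement between the orderings of $g$ and $\phi$ by
$$\mathcal L_\eta(\phi)=\iint\big(g(z)-g(z')\big)_+\,\mathbb 1\{\phi(z)<\phi(z')-\eta\}\,dz\,dz'.$$

**Theorem 2.1.** *Let Assumptions 3 and 4 hold. There is a constant $C_*$ such that, for every $\eta>0$ and every measurable $\phi(z)=\phi_1(z_1)+\phi_2(z_2)$ with $\int\phi=0$, $\|\phi\|=1$ and $\|\phi\|_\infty\le2B$,*
$$\|\phi-g\|^2\le C_*\big(\mathcal L_\eta(\phi)+\eta^2\big).$$

Without controls, the population rank criterion is $\mathcal Q(\phi)=\mathbf E[Y\operatorname{sgn}(\phi(Z)-\phi(Z'))]$, where $Z'$ is an independent copy of $Z$. Under Assumption 2, letting $\eta\to0$ gives
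$$\mathcal Q(g)-\mathcal Q(\phi)\ge2\kappa\mathcal L_0(\phi)\ge c\|\phi-g\|^2.\tag{2.1}$$
The constant does not involve a sieve, so the problem is well posed.

**Example 2.1 (Coarse reports).** Suppose that $m$ is bounded and that $h(\cdot,w)$ rises by a fixed amount over a fixed bounded interval. Suppose also that the conditional density of $U$ is bounded below on compact sets, uniformly in $w$. Then
$$H(t,w)-H(t',w)=\int\mathbb P\big(t'<y-m(w)-U\le t\mid W=w\big)\,h(dy,w)$$
is at least a constant times $t-t'$. The slope condition therefore allows rounded, top-coded and binary reports.

**Example 2.2 (Flat densities).** Remark 3.1 in BM considers $g(z)=z_1+\widetilde g(z_2)$ and points to a flat density of the first regressor as a source of ill-posedness. Let $Z$ be uniform and $\widetilde g$ be Lipschitz and nonconstant. Then Assumptions 3 and 4 hold after normalization, and (2.1) applies to every link satisfying Assumption 2.

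## 3. Estimation and Asymptotic Properties

### 3.1. The Weighted Sieve Rank Estimator

For $k=1,2$, partition $[0,1]^{d_k}$ into $\lceil K^{1/d_k}\rceil^{d_k}$ congruent cubes. Let $\mathcal V_K$ be a linear space of functions $\phi_1(z_1)+\phi_2(z_2)$ that contains the constants, where each $\phi_k$ is a polynomial of bounded degree on each cube. Splines with equally spaced knots are an example. Note that $\dim\mathcal V_K\le CK$. Put
$$\mathcal G_K=\Big\{\phi\in\mathcal V_K:\ \int\phi=0,\ \|\phi\|=1,\ \|\phi\|_\infty\le2B\Big\}.$$

Given an i.i.d. sample $(Y_i,Z_i,W_i)_{i\le n}$ and $s\in(0,1]$, let $\widehat g$ be any maximizer over $\mathcal G_K$ of
$$\mathcal Q_n(\phi)=\sum_{i\ne j}\mathbb 1\{|W_i-W_j|\le s\}\,Y_i\operatorname{sgn}\big(\phi(Z_i)-\phi(Z_j)\big).$$
Set $\widehat g=0$ if $\mathcal G_K$ is empty. Up to an affine transformation, this is the criterion in Remark A.1 of BM with a uniform kernel, summed over ordered pairs and with ties counted as one half. For $q=0$ all pairs enter, and it becomes their criterion $\sum_iY_i\operatorname{Rank}(\phi(Z_i))$.

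### 3.2. Convergence Rate

Let $b_K$ be an upper bound on $\inf_{\phi\in\mathcal V_K}\|\phi-g\|_\infty$, and define
$$\epsilon_n=\sqrt{\frac Kn}+\Big(\frac K{n^2s^q}\Big)^{1/3}+s^\beta+b_K\quad(q\ge1),\qquad \epsilon_n=\sqrt{\frac Kn}+b_K\quad(q=0).$$

**Theorem 3.1.** *Let Assumptions 1–4 hold. If $q\ge1$, suppose that $\epsilon_n\log n\to0$. Then for all $x>0$,*
$$\mathbb P\big(\|\widehat g-g\|>x\epsilon_n\big)\le C/x+o(1),$$
*uniformly over the distributions that satisfy these conditions. For $q=0$ the $o(1)$ term is absent.*

The bound carries over to the $L^2(Z)$ norm and to each centered component. For discrete controls, the case $q=0$ applies within each subsample $W=w$, so $g$ may then depend on $w$.

For $\alpha>0$, let $\mathcal P$ be the set of distributions satisfying Assumptions 1–4 in which $g_1$ and $g_2$ have $\alpha$-Hölder norm at most $B$. Define
$$r_n=\begin{cases}n^{-1/(2+d/\alpha)}&\text{if } q/\beta\le1+d/\alpha,\\[2pt] n^{-2/(3+d/\alpha+q/\beta)}&\text{if } q/\beta>1+d/\alpha.\end{cases}$$
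In each case $r_n$ is the larger of the two expressions.

**Corollary 3.2.** *Let $\mathcal V_K$ consist of all additive piecewise polynomials of degree $\lfloor\alpha\rfloor$, and take $K=\lceil r_n^{-d/\alpha}\rceil$ and $s=r_n^{1/\beta}$. Then $\|\widehat g-g\|=O_p(r_n)$ uniformly over $\mathcal P$.*

**Theorem 3.3.** *If $\kappa$ is small enough and $B$ is large enough, depending only on $\alpha$ and the dimensions, then*
$$\liminf_{n\to\infty}\ \inf_{\widetilde g}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\|\widetilde g-g\|\ge cr_n\big)\ge\tfrac14,$$
*where the infimum is over all estimators.*

For example, take scalar components with $\alpha=2$ and a link that is Lipschitz in the controls. The minimax rate is $n^{-2/5}$ with at most one control, $n^{-4/11}$ with two, and $n^{-4/13}$ with three.

**Remark 3.1 (Scope).** Our assumptions and those of BM are not nested. We drop their tangential cone condition and all conditions on $\tau_K$. In exchange we use compact support, density and slope bounds, a local sieve, and $p>2$ moments.

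The least favorable distributions in Theorem 3.3 have binary outcomes and links that are bi-Lipschitz in $t$. In the second regime, their conditional densities of $Z$ given $W$ are not bounded uniformly in $n$, which Assumption 3 permits. We do not claim optimality over smaller classes with bounded conditional densities or smoother links.

## 4. Conclusion

Under the conditions above, rank estimation with a misreported outcome is well posed. The statistical cost of misreporting comes from its dependence on continuous controls, and it affects the rate exactly when $q/\beta>1+d/\alpha$. The weighted sieve rank estimator is optimal on both sides of this threshold. We have not treated $\beta>1$, data-driven choices of $K$ and $s$, or computation.

## Appendix A. Proofs and Technical Results

### Proof of Theorem 2.1

Let $X=(X_1,X_2)$ and $X'$ be independent and uniform on $\mathcal Z$. Put $T=g(X)$, $T'=g(X')$ and $\gamma^2=\mathcal L_\eta(\phi)+\eta^2$. By Assumption 3, $T$ has density at most $B/\kappa$. Take $\int\phi_k=0$, so that $|\phi_k|\le2B$.

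Let $\rho=\kappa/6$. Shift $g_k$ and $I_k$ by constants so that $[0,3\rho]$ is concentric with $I_k$. This leaves $\mathcal L_\eta$ unchanged. By convolution, $T$ has density at least $\kappa^3/2$ on $[0,6\rho]$.

Call two points *reversed* if the one with the strictly larger value of $g$ has a value of $\phi$ that is smaller by more than $\eta$. Then
$$\mathbf E\big[|T-T'|\,\mathbb 1\{X,X'\text{ reversed}\}\big]\le2\gamma^2.\tag{A.1}$$
For $x\in I_k$, let $X_k^x$ be a draw from the law of $X_k$ given $g_k(X_k)=x$. Separate draws are independent. By Assumption 4, for $f\ge0$,
$$\int_{I_k}\mathbf Ef(X_k^x)\,dx\le\kappa^{-1}\mathbf Ef(X_k).\tag{A.2}$$

*Step 1: $\phi$ is mostly close to a function of $g$.* Let $\pi(z)=\mathbb P(z,X'\text{ reversed})$. Splitting at $|T-T'|=\gamma$ and using (A.1) gives $\mathbf E\pi(X)\le C\gamma$. For $M\ge1$, call $z$ *good* if $g(z)\in[0,6\rho]$ and $\pi(z)\le M\gamma$.

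Let $z,z'$ be good with $g(z)-g(z')\ge u_0:=6M\gamma/\kappa^3$. The set $\{g(z')<g<g(z)\}$ has measure at least $3M\gamma$, so it contains a point reversed with neither. Hence $\phi(z)\ge\phi(z')-2\eta$.

Define the nondecreasing function $\Gamma(t)=\sup\{\phi(z'):z'\text{ good},\ g(z')\le t\}$, with $\sup\emptyset=-2B$. For good $z$,
$$\Gamma(g(z)-u_0)-2\eta\le\phi(z)\le\Gamma(g(z)).$$
Since $\Gamma$ is bounded and monotone, $\mathbf E[\Gamma(T)-\Gamma(T-u_0)]\le CM\gamma$. With $\tau=(M^2+2)\gamma$, Markov's inequality yields
$$\mathbb P\big(T\in[0,6\rho],\ |\phi(X)-\Gamma(T)|>\tau\big)\le C/M.\tag{A.3}$$

*Step 2: $\phi_k$ is mostly affine in $g_k$ on a short interval.* Write $\Phi_k(x)=\phi_k(X_k^x)$ and fix any $v\in[0,\rho]$. Let $x,y$ be independent and uniform on $[0,2\rho]$. The pairs $(x+v,y)$ and $(x,y+v)$ have the same sum. By (A.2) and (A.3), the independent variables $\Phi_1(x+v)-\Phi_1(x)$ and $\Phi_2(y+v)-\Phi_2(y)$ are therefore within $2\tau$ of each other, except with probability $C/M$. Fixing a suitable value $\xi(v)\in[-4B,4B]$ of the second variable, we get
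$$\int_0^{2\rho}\mathbb P\big(|\Phi_k(x+v)-\Phi_k(x)-\xi(v)|>4\tau\big)\,dx\le C/M,\qquad k=1,2.\tag{A.4}$$

For $v+v'\le\rho$, apply (A.4) to the three pairs formed by $x$, $x+v$ and $x+v+v'$, with $x\in[0,\rho]$. If $M$ is large, all three approximations hold together with positive probability. Thus $|\xi(v+v')-\xi(v)-\xi(v')|\le12\tau$.

Put $b=\xi(\rho)/\rho$, $\widetilde\xi(v)=\xi(v)-bv$ and $S=\sup|\widetilde\xi|<\infty$. For $v\le\rho/2$, doubling gives $|\widetilde\xi(v)|\le S/2+6\tau$. For $v>\rho/2$, we have $|\widetilde\xi(v)|\le|\widetilde\xi(\rho-v)|+12\tau$ because $\widetilde\xi(\rho)=0$. So $S\le36\tau$.

Consequently (A.4) holds with $bv$ and $40\tau$ in place of $\xi(v)$ and $4\tau$. Integrate it over $v$. Two independent copies of $\Phi_k(x)-bx$, with $x$ uniform on $[0,\rho]$, are then within $40\tau$ of each other except with probability $C/M$. Fix a suitable value $c_k$ of one copy and set $\delta_k=\phi_k-bg_k-c_k$. Both $b$ and $\delta_k$ are bounded by constants.

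Now fix $M$ large and rename $40\tau$ as $\tau$, so that $\gamma\le\tau\le C\gamma$. For $J_1=J_2=[0,\rho]$ we have obtained
$$\int_{J_k}\mathbb P\big(|\delta_k(X_k^x)|>\tau\big)\,dx\le\rho/48,\qquad k=1,2.\tag{A.5}$$

*Step 3: an $L^2$ bound on the whole domain.* We claim that (A.5), for any $\tau\ge\gamma$ and any intervals $J_k\subset I_k$ of length at least $\rho$, implies
$$\int\delta_1^2\,\mathbb 1\{\operatorname{dist}(g_1,J_1)\le|J_2|-\rho/2\}\le C\tau^2,\tag{A.6}$$
and likewise with the indices exchanged.

Choose a constant $c_0>0$ with $c_0|b|\le1/2$ and $c_0\|\delta_1\|_\infty\le\rho/4$. Take $z_1$ in the set in (A.6) with $\sigma:=\delta_1(z_1)>8\tau$. Let $x_0=g_1(z_1)$ and $0<u\le c_0\sigma$.

The interval $J_1$ contains an interval of length $\rho/8$ on which $|x_0+u-x|\le|J_2|-\rho/8$. For each such $x$, take the leftmost interval of length $\rho/8$ of points $y\in J_2$ with $y':=y+x_0+u-x\in J_2$. These pairs $(x,y)$ form a region of area $\rho^2/64$. Integrated over this region, each of the events
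$$|\delta_1(X_1^x)|>\tau,\qquad|\delta_2(X_2^y)|>\tau,\qquad|\delta_2(X_2^{y'})|>\tau$$
has mass at most $(\rho/8)(\rho/48)$. So with mass at least $\rho^2/128$ none of them occurs. In that case $z=(z_1,X_2^y)$ and $z'=(X_1^x,X_2^{y'})$ are reversed, since
$$g(z')-g(z)=u,\qquad\phi(z)-\phi(z')\ge\sigma-|b|u-3\tau>\eta.$$
The change of variables from $y'$ to $u$ has unit Jacobian, so (A.2) gives
$$\mathbf E\big[|T-T'|\,\mathbb 1\{X,X'\text{ reversed}\}\mid X_1=z_1\big]\ge\frac{\kappa^3\rho^2}{128}\int_0^{c_0\sigma}u\,du=c\sigma^2.$$
If $\delta_1(z_1)<-8\tau$, argue with $-u$ in place of $u$. Integrating over $z_1$ and using (A.1) proves (A.6).

By (A.6), (A.2) and Chebyshev's inequality, (A.5) remains true when each $J_k$ is extended by $\rho/2$ on both sides within $I_k$ and $\tau$ is multiplied by a constant. Since $|I_k|\le1/\kappa$, we reach $J_k=I_k$ in a bounded number of rounds. Assumption 4 and one more application of (A.6) give $\|\delta_1\|+\|\delta_2\|\le C\gamma$.

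*Step 4: normalization.* Undo the shifts. As $\phi$ and $g$ have mean zero and norm one, $\|\phi-bg\|\le C\gamma$ and $\big||b|-1\big|\le C\gamma$. This proves the theorem if $b\ge0$.

If $b<0$, then $\|\phi+g\|\le C\gamma$. Choose a constant $c'>0$ with $\mathbb P(T-T'>c')\ge1/4$. If $\gamma$ is below a small constant, Chebyshev's inequality shows that at least half of this event consists of reversed pairs, so $\gamma^2\ge c'/8$. In either case $\gamma\ge c$, and $\|\phi-g\|\le2\le C\gamma$. ∎

### Notation for the upper bound

Write $\epsilon=\epsilon_n$. Since $\|\widehat g-g\|\le2$, we may assume that $\epsilon$ is below a small constant. Centering and rescaling a best approximation gives $\Pi g\in\mathcal G_K$ with $\|\Pi g-g\|_\infty\le C_1\epsilon$, where $C_1\ge1$. Probabilities are outer probabilities where needed.

Write $i\sim j$ if $i\ne j$ and $|W_i-W_j|\le s$, and let $n_j=\#\{i:i\sim j\}$. Sums over $i\sim j$ run over ordered pairs. For a large constant $C_0$, put
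$$N=n^2s^q,\qquad\Delta=C_0(ns^q+\log n),\qquad\Lambda=N\epsilon/K.$$
If $q=0$, take $N=n^2$ and $\Delta=n$. In both cases $K/n\le\epsilon^2$ and $K/N\le\epsilon^3$. Together with $\epsilon\log n\to0$ for $q\ge1$, this gives
$$\Delta+1/\epsilon\le CN\epsilon^2/K=C\Lambda\epsilon.\tag{A.7}$$

A *cell* $E_\ell$ is a set of the form $\{z:z_k\in\text{a cube of the }k\text{th partition}\}$. There are at most $CK$ cells, each has volume between $c/K$ and $1/K$, and every point lies in two of them. Let $\Omega$ be the event that
$$\max_jn_j\le\Delta,\qquad cN\le\sum_jn_j\le CN,\qquad\max_\ell\sum_jn_j\,\mathbb P(Z_j\in E_\ell\mid W_j)\le CN/K.\tag{A.8}$$

For $r\ge C_1\epsilon$, let $\mathcal G(r)=\{\phi\in\mathcal G_K:\|\phi-g\|\le r\}$. For $\phi\in\mathcal G(r)$, split $\phi-\Pi g$ into its two centered components, which are orthogonal. Let $t_\ell$ be the supremum norm, on the cube defining $E_\ell$, of the corresponding component. Equivalence of norms on polynomials gives $\sum t_\ell^2\le CKr^2$. Rounding $4t_\ell+2r$ upwards produces an element of
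$$\mathcal A=\Big\{a=(a_\ell):\ a_\ell\in\{r,2r,4r,\dots\},\ \sum_\ell a_\ell^2\le C_2Kr^2\Big\}$$
such that $|\phi-g|(z)\le a(z)/2$, where $a(z)=\max\{a_\ell:z\in E_\ell\}$. Let $\mathcal G_a$ be the set of those $\phi\in\mathcal G(r)$ that produce $a$. Since $\sum_{k\ge0}e^{-4^k}<1$, summing $\exp(-\sum a_\ell^2/r^2)$ over $\mathcal A$ shows that $\#\mathcal A\le e^{C_2K}$.

Finally, put $T_i=g(Z_i)$ and
$$\chi_{ij}(\phi)=\operatorname{sgn}(\phi(Z_i)-\phi(Z_j))-\operatorname{sgn}(T_i-T_j),$$
$$F_{ij}(a)=\mathbb 1\{i\sim j,\ |T_i-T_j|\le\max(a(Z_i),a(Z_j))\},$$
$$\nu_{i\ell}(t)=\#\{j\sim i:\ |T_i-T_j|\le t,\ Z_i\in E_\ell\text{ or }Z_j\in E_\ell\},\qquad e_i(a)=\sum_\ell\nu_{i\ell}(a_\ell).$$
For $\phi\in\mathcal G_a$ and $i\sim j$,
$$|\chi_{ij}(\phi)|\le2F_{ij}(a),\qquad\sum_jF_{ij}(a)\le e_i(a)\le4\sum_jF_{ij}(a).\tag{A.9}$$

### Proof of Theorem 3.1

By Lemma A.2 below, it suffices to argue conditionally on controls for which $\Omega$ holds. Antisymmetry of $\chi_{ij}$ gives
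$$\mathcal Q_n(\phi)-\mathcal Q_n(g)=-D(\phi)+R(\phi)+G(\phi),$$
where
$$D(\phi)=\tfrac12\sum_{i\sim j}|H(T_i,W_i)-H(T_j,W_i)|\,|\chi_{ij}(\phi)|,$$
$$R(\phi)=\tfrac12\sum_{i\sim j}\big(H(T_j,W_i)-H(T_j,W_j)\big)\chi_{ij}(\phi),\qquad G(\phi)=\sum_{i\sim j}V_i\chi_{ij}(\phi).$$

*Bias and noise.* On $\mathcal G_a$ we have $|R|\le B\epsilon\sum_ie_i(a)$. Lemmas A.3 and A.4 therefore give
$$\mathbf E\sup_{\mathcal G(r)}(|R|+|G|)\le CN\epsilon r.\tag{A.10}$$

*Approximation.* Only pairs with $|T_i-T_j|\le2C_1\epsilon$ contribute to $D(\Pi g)$. Extend $H(\cdot,w)$ by constants outside $[\inf g,\sup g]$. Then $\int(H(t+u,w)-H(t,w))\,dt\le2Bu$ for $u\ge0$. As the $T_i$ have bounded densities,
$$\mathbf ED(\Pi g)\le CN\int_0^{2C_1\epsilon}u\,du\le CN\epsilon^2.\tag{A.11}$$

*Curvature.* Let $\mathcal S(r)=\{\phi\in\mathcal G(r):\|\phi-g\|>r/2\}$ and $\eta=r/\sqrt{8C_*}$. By Theorem 2.1, $\mathcal L_\eta\ge\eta^2$ on $\mathcal S(r)$. Covering the polynomials cube by cube, we can cover $\mathcal S(r)$ by at most
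$$\sum_{a\in\mathcal A}\prod_\ell(Ca_\ell/r)^C\le e^{CK}$$
supremum-norm balls of radius $\eta/2$ with centers in $\mathcal S(r)$. On the ball with center $\phi_0$,
$$D(\phi)\ge\kappa\sum_{i\sim j}(T_i-T_j)_+\mathbb 1\{\phi_0(Z_i)<\phi_0(Z_j)-\eta\}.$$
By Assumption 3 and (A.8), the right side has mean at least $cN\mathcal L_\eta(\phi_0)\ge cNr^2$. Its terms are bounded, and each observation enters at most $2\Delta$ of them. If $r/\epsilon$ exceeds a large constant, Lemma A.1 and (A.7) give
$$\mathbb P\Big(\inf_{\mathcal S(r)}D<cNr^2\Big)\le e^{CK-cNr^2/\Delta}\le e^{-cr^2/\epsilon^2}.\tag{A.12}$$

*Conclusion.* If $\widehat g\in\mathcal S(r)$, then $\mathcal Q_n(\widehat g)\ge\mathcal Q_n(\Pi g)$ implies
$$D(\widehat g)\le D(\Pi g)+2\sup_{\mathcal G(r)}(|R|+|G|).$$
By (A.10)–(A.12) and Markov's inequality, $\mathbb P(\widehat g\in\mathcal S(r))\le C\epsilon/r$. Summing over $r=2^kx\epsilon$, $k\ge1$, proves the claim for large $x$. For the remaining $x$ it follows by enlarging $C$. ∎

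### Proof of Corollary 3.2

Taylor expansion on each cube allows us to take $b_K=CK^{-\alpha/d}$. The inequalities $r_n^{2+d/\alpha}\ge n^{-1}$ and $r_n^{3+d/\alpha+q/\beta}\ge n^{-2}$ then give $\epsilon_n\le Cr_n$. Apply Theorem 3.1. ∎

### Proof of Theorem 3.3

Suppose that $d_2=d$, and let $x_k$ be the first coordinate of $z_k$. Let $\omega\in(c_1r_n/2,c_1r_n]$ be a negative power of two, where $c_1$ is a small constant chosen last.

*Step 1: regression functions.* Let $K^{1/d}$ be a power of two of order $\omega^{-1/\alpha}$, and let $E_1,\dots,E_K$ be the cells of the second block. Call $k$ *active* if $E_k\subset\{x_2\ge1/2\}$.

Fix a smooth nonzero function $\varphi$ with compact support in $(0,1)^d$ that is orthogonal to affine functions and satisfies $|\varphi|\le1/16$. For active $k$, let $\varphi_k$ be $\omega$ times the copy of $\varphi$ rescaled to the $k$th cube. Otherwise let $\varphi_k=0$. For $\theta\in\{\pm1\}^K$, put
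$$\delta_\theta=\sum_k\theta_k\varphi_k,\qquad u_\theta=x_1+x_2+\delta_\theta,\qquad g_\theta=\frac{u_\theta-1}{\|u_\theta-1\|}.$$
The denominator does not depend on $\theta$ and lies in $[0.4,0.5]$. If the constant in the choice of $K$ is small, $\delta_\theta$ has Hölder norm at most one. Assumption 4 holds with $I_1$ and $I_2$ the rescaled versions of $[0,1]$ and $[0,1/2]$.

Take $U=m=0$. Let $Y\in\{-4,4\}$ have conditional mean $\widetilde H(u_\theta(Z),W)\in[-2,2]$, with $\widetilde H$ increasing in its first argument. Then Assumption 1 holds. Changing this mean by $O(\omega)$ changes the conditional law of $Y$ by $O(\omega^2)$ in Kullback–Leibler divergence.

Let $\theta^k$ denote $\theta$ with coordinate $k$ flipped. We construct laws $P_\theta$ of the sample such that, for every $\theta$,
$$\frac1K\sum_k\mathrm{KL}(P_\theta,P_{\theta^k})\le\frac1{100}.\tag{A.13}$$
If $q/\beta\le1+d/\alpha$, take $(Z,W)$ uniform and $\widetilde H(u,w)=u-1$. The left side of (A.13) is then at most $Cn\omega^2/K\le Cn\omega^{2+d/\alpha}$, which suffices. Steps 2–4 treat the case $q/\beta>1+d/\alpha$.

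*Step 2: random links and designs.* Let $M$ be even with $\omega^{-1/\beta}/2\le M\le\omega^{-1/\beta}$. Divide $[0,1]^q$ into $M^q$ cubes, and in each keep the concentric cube of half the side length. Let $\mu$ be uniform on the kept cubes. Group them into $J=M^q/2$ pairs. Write $b(w)$ for the pair containing $w$, and let $\varsigma(w)=\pm1$ distinguish its two members.

Define $j(z)=\lfloor x_1/\omega\rfloor+\lfloor x_2/\omega\rfloor$ and the strips $A_j=\{z:j(z)=j\}$. Then $|A_j|\le\omega$, and $u_\theta/\omega-j\in[-1,3]$ on $A_j$. For strips of positive volume put $p_{jk}=|A_j\cap E_k|/|A_j|$. Since both grids are dyadic, every positive $p_{jk}$ is at least $\omega/K$.

Independently for all $(j,b)$, draw a uniform sign $\xi_{jb}$. If $|A_j|>0$, also draw an independent label $k_{jb}$ with law $(p_{jk})_k$. Let $\psi$ equal one on $[-1,3]$, vanish outside $[-2,4]$, and be linear in between. Set
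$$\widetilde H(u,w)=u-1+\frac\omega4\,\varsigma(w)\sum_{j\in\mathbb Z}\xi_{j,b(w)}\,\psi(u/\omega-j).$$
Give $(Z,W)$ the following density with respect to $dz\,d\mu$, where $j=j(z)$ and $b=b(w)$:
$$f(z,w)=\frac12+\frac{\mathbb 1\{z\in E_{k_{jb}}\}}{2p_{j,k_{jb}}}\Big(1-\frac8\omega\,\varsigma(w)\,\xi_{jb}\,\delta_\theta(z)\Big).$$
The last factor lies in $[1/2,3/2]$. Each *box* $\{j(z)=j,\ b(w)=b\}$ has probability $|A_j|/J$, whatever $\theta$, the signs and the labels are. Let $P_\theta$ be the law of $n$ i.i.d. observations, averaged over the signs and labels.

*Step 3: membership in $\mathcal P$.* The slope of $\widetilde H$ in $u$ lies in $[1/2,3/2]$. In $w$, it is constant on each kept cube and varies by at most $3\omega$ between cubes. These are at least $1/(2M)$ apart, so Assumption 2 holds.

We have $\int f\,dz\in[3/4,5/4]$. Hence $W$ has a bounded density, and the conditional density of $Z$ is at least $2/5$.

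Under the uniform law on $A_j\cap E_k$, the variable $x_1$ given $z_2$ is uniform on an interval of length $\omega$. Under this law $u_\theta$ therefore has density at most $1/\omega$, supported in $[(j-1)\omega,(j+3)\omega]$. The density $f(\cdot,w)$ is at most $1/2$ plus a sum of such uniform densities, one for each $j$, with weights at most $|A_j|\le\omega$. So $g_\theta(Z)$ has a bounded conditional density.

On $A_j\cap E_k$, the marginal density of $Z$ is
$$\frac12+\frac{\#\{b:k_{jb}=k\}}{2Jp_{jk}}.$$
By Lemma A.1, this is at most $2$ for all $j,k$, except with probability $(2K/\omega)e^{-J\omega/K}$. That probability tends to zero, because $J\omega/K$ is of order $\omega^{-(q/\beta-1-d/\alpha)}$. Thus the drawn distribution belongs to $\mathcal P$ with probability $1-o(1)$.

*Step 4: divergence.* Condition on the boxes $(j_i,b_i)$ of the observations. They are independent of the signs and labels, and their law does not depend on $\theta$. Observation $i$ involves only the signs and labels with $b=b_i$ and $|j-j_i|\le5$.

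Call $i$ *isolated* if no other observation $i'$ has $b_{i'}=b_i$ and $|j_{i'}-j_i|\le10$. The expected number of nonisolated observations is at most $21n^2\omega/J$.

An isolated observation is conditionally independent of all the others. Average over the signs and labels at a point of the box $(j,b)$. This gives $\mathbf Ef=1$, $\mathbf E[f\xi_{jb}]=-4\varsigma\delta_\theta/\omega$, and $\mathbf E[f\xi_{j'b}]=0$ for $j'\ne j$. Since $\psi(u_\theta/\omega-j)=1$ there,
$$\mathbf E\big[f\,\widetilde H(u_\theta,w)\big]=u_\theta-1-\delta_\theta=x_1+x_2-1.$$
As $Y$ is binary, the law of an isolated observation does not depend on $\theta$.

For the nonisolated observations, reveal the labels and the signs $\zeta_{jb}=\xi_{jb}\theta_{k_{jb}}$, with $\zeta_{jb}=\xi_{jb}$ where there is no label. This can only increase the divergence. The law of the revealed variables does not depend on $\theta$. Given them, neither does $f$, because $\xi_{jb}\delta_\theta=\zeta_{jb}\varphi_{k_{jb}}$ on $E_{k_{jb}}$.

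Flipping $\theta_k$ now changes the conditional mean of $Y_i$ by $O(\omega)$. It does so only if $Z_i\in E_k$, or if $k=k_{j,b_i}$ for some $j$ with $|j-j_i|\le5$. For each $i$ there are at most twelve such $k$. By the chain rule,
$$\frac1K\sum_k\mathrm{KL}(P_\theta,P_{\theta^k})\le\frac{Cn^2\omega^3}{JK}\le Cn^2\omega^{3+d/\alpha+q/\beta}.$$
This proves (A.13) for small $c_1$.

*Step 5: Assouad's argument.* Draw $\theta$ uniformly. Given an estimator $\widetilde g$, let $g_{\widehat\theta}$ be a nearest member of the family. By (A.13) and the inequalities of Pinsker and Jensen, the total variation distance between $P_\theta$ and $P_{\theta^k}$ averages at most $1/10$ over the $K/2$ active coordinates.

The fraction of active coordinates with $\widehat\theta_k\ne\theta_k$ therefore has mean at least $0.45$. It is thus at least $1/4$ with probability at least $4/15$. On that event,
$$\|\widetilde g-g_\theta\|\ge\tfrac12\|g_{\widehat\theta}-g_\theta\|\ge c\omega.$$
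Discarding the draws outside $\mathcal P$, which have probability $o(1)$, completes the proof. ∎

### Technical lemmas

**Lemma A.1.** *Let $S$ be a finite sum of $[0,1]$-valued functions of independent variables, where each variable enters at most $M\ge1$ terms. Then for $x\ge0$,*
$$\mathbb P(S\ge2\mathbf ES+Mx)\le e^{-x},\qquad\mathbb P(S\le\mathbf ES/2)\le e^{-\mathbf ES/(8M)}.$$

*Proof.* The inequality of Finner (1992) states that $\mathbf E\prod f_A\le\prod(\mathbf Ef_A^M)^{1/M}$ for nonnegative functions with this dependence pattern. With convexity of the exponential, it gives $\mathbf Ee^{\lambda S/M}\le\exp((e^\lambda-1)\mathbf ES/M)$ for real $\lambda$. Apply Markov's inequality with $\lambda=\pm1$. ∎

**Lemma A.2.** *Under the conditions of Theorem 3.1, $\mathbb P(\Omega)\to1$ uniformly. If $q=0$, then $\Omega$ always holds.*

*Proof.* The case $q=0$ is immediate. Let $q\ge1$. Given $W_j$, the degree $n_j$ is binomial with mean at most $Bn(2s)^q$. So $\max_jn_j\le\Delta$ except with probability $1/n$.

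Partitioning $[0,1]^q$ into $\lceil1/s\rceil^q$ cubes and applying Cauchy–Schwarz gives $\mathbb P(1\sim2)\ge(s/2)^q$. Thus $\sum n_j$ has mean of order $N$. Its variance is at most $C(n^2s^q+n^3s^{2q})=o(N^2)$, which gives the second part of (A.8).

For the third part, fix a cell and put
$$\pi(w)=\mathbb P(Z\in E_\ell\mid W=w),\qquad\bar\pi(w)=\mathbf E[\pi(W)\mathbb 1\{|W-w|\le s\}].$$
Then $\bar\pi\le Cs^q$ and $\mathbf E\bar\pi(W)\le Cs^q/K$. Let $S_j=\pi(W_j)\min(\Delta,\#\{i<j:i\sim j\})$, and let $\bar S_j$ be its conditional mean given $W_1,\dots,W_{j-1}$. By Lemma A.1,
$$\sum_j\bar S_j\le n\sum_i\bar\pi(W_i)\le CN/K$$
except with probability $e^{-n/K}$.

Since $e^x\le1+2x$ on $[0,1]$, successive conditioning gives $\mathbf E\exp(\sum_j(S_j-2\bar S_j)/\Delta)\le1$. So $\sum S_j\le2\sum\bar S_j+N/K$ except with probability $e^{-N/(K\Delta)}$. By (A.7), both exceptional probabilities are at most $e^{-c/\epsilon^2}=o(1/n)$. Repeat the argument in reverse order and take a union bound over the at most $Cn$ cells. ∎

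In the last two lemmas, expectations are conditional on controls satisfying (A.8), and $r\ge C_1\epsilon$.

**Lemma A.3.** *For every cell $E_\ell$ and every $t\ge\epsilon$,*
$$\mathbf E\Big(\sum_i\nu_{i\ell}(t)^2\Big)^{p/2}\le C(\Lambda t)^p.$$
*Moreover, $\mathbf E\max_{\mathcal A}\sum_ie_i(a)\le CNr$ and $\mathbf E\max_{\mathcal A}\sum_ie_i(a)^2\le CK\Lambda^2r^2$.*

*Proof.* A pair counted by $\nu_{i\ell}(t)$ has a member in $E_\ell$. Given that member, the index value of the other is within $t$ of its own with probability at most $2Bt$. By (A.8), $\mathbf E\sum_i\nu_{i\ell}(t)\le CNt/K$. Since $\sum a_\ell\le CKr$, this gives $\mathbf E\sum_ie_i(a)\le CNr$.

Next consider triples $j\sim i\sim k$ of distinct observations. An observation $l$ belongs to at most $3n_l\Delta$ of them. Count those triples that have a member in $E_\ell$ whose index value is within $2t$ of the other two. Their expected number is at most
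$$\sum_l3n_l\Delta\,\mathbb P(Z_l\in E_\ell)(4Bt)^2\le CN\Delta t^2/K.$$
Every off-diagonal term of $\sum_i\nu_{i\ell}(t)^2$ is such a triple. So is every triple with $F_{ij}(a)F_{ik}(a)=1$, with $t=a_\ell$ for the cell that attains the largest of $a(Z_i),a(Z_j),a(Z_k)$. Using (A.7) and (A.9),
$$\mathbf E\sum_i\nu_{i\ell}(t)^2\le\frac{CN(t+\Delta t^2)}K\le C\Lambda^2t^2,\qquad\mathbf E\sum_ie_i(a)^2\le CN(r+\Delta r^2)\le CK\Lambda^2r^2.$$

All these sums have bounded terms indexed by pairs or triples. Lemma A.1 applies with $M=2\Delta$ to $\sum e_i(a)$, and with $M=3\Delta^2$ to the sums of squares. Integrate the tail bounds, with a union bound over $\mathcal A$ where needed. The additional terms, of orders $\Delta^2$, $K\Delta$ and $K\Delta^2$, are absorbed by (A.7). ∎

**Lemma A.4.** $\mathbf E\sup_{\phi\in\mathcal G(r)}|G(\phi)|\le CN\epsilon r$.

*Proof.* Let $\sigma_i$ be independent random signs. We use three standard facts.

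- A class of sets of VC dimension $v$ has $L^2$ covering numbers at most $(2/u)^{Cv}$ at radius $u\in(0,1)$, under any probability measure (Vershynin, 2018, Theorem 8.3.18).
- Suppose a set of vectors of norm at most $2\varrho$ has covering numbers $(C/u)^{CK}$ at radius $u\varrho$. Then $\sup|\sum\sigma_ix_i|\le C\varrho(\sqrt K+y)$ with probability at least $1-2e^{-y^2}$. This is Dudley's bound (ibid., Theorem 8.1.6).
- If $\psi$ is $L$-Lipschitz and $\psi(0)=0$, then $\mathbf E\sup|\sum\sigma_i\psi(x_i)|\le2L\,\mathbf E\sup|\sum\sigma_ix_i|$ (Ledoux and Talagrand, 1991, Theorem 4.12).

Put $\lambda=\Lambda r$, so that the claimed bound is $CK\lambda$. Define the $2$-Lipschitz function $\psi(x)=\min(x^2/\lambda,|x|)$ and
$$\Psi=\max_{a\in\mathcal A}\sum_i\psi(V_ie_i(a)).$$

*Step 1: reduction to $\Psi$.* Let $\chi_i=\sum_{j:j\sim i}\chi_{ij}$. By symmetrization given the $Z_i$, it suffices to bound $\mathbf E\sup|\sum\sigma_iV_i\chi_i(\phi)|$.

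Fix the data and $a\in\mathcal A$, and let $I=\{i:|V_i|e_i(a)\le\lambda\}$. By (A.9), the indices outside $I$ contribute at most $2\Psi$ on $\mathcal G_a$. Also $\varrho^2:=\sum_IV_i^2e_i(a)^2\le\lambda\Psi$. For $\phi,\phi'\in\mathcal G_a$,
$$\sum_{i\in I}V_i^2\big(\chi_i(\phi)-\chi_i(\phi')\big)^2\le4\sum_{i\in I}\sum_jV_i^2e_i(a)F_{ij}(a)\,\mathbb 1\{\chi_{ij}(\phi)\ne\chi_{ij}(\phi')\}.$$
The weights $V_i^2e_i(a)F_{ij}(a)$ have total mass at most $\varrho^2$. The sets $\{(z,z'):\phi(z)>\phi(z')\}$, $\phi\in\mathcal V_K$, have VC dimension at most $\dim\mathcal V_K\le CK$.

By the first fact, applied to both $\phi$ and $-\phi$, the vectors $(V_i\chi_i(\phi))_{i\in I}$ satisfy the hypothesis of the second. A union bound over $\mathcal A$ gives
$$\mathbf E\sup_{\mathcal G(r)}|G|\le C\,\mathbf E\big[\sqrt{K\lambda\Psi}+\Psi\big]\le C(K\lambda+\mathbf E\Psi).$$

*Step 2: the bound on $\mathbf E\Psi$.* Given the $Z_i$, the mean of $\psi(V_ie_i(a))$ is at most $B^2e_i(a)^2/\lambda$. Symmetrization and the third fact yield
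$$\mathbf E\Psi\le\frac{B^2}\lambda\mathbf E\max_{\mathcal A}\sum_ie_i(a)^2+8\,\mathbf E\max_{\mathcal A}\sum_\ell|S_\ell(a_\ell)|,\qquad S_\ell(t)=\sum_i\sigma_iV_i\nu_{i\ell}(t).$$
The first term is at most $CK\lambda$ by Lemma A.3. Khintchine's inequality, Minkowski's inequality given the $Z_i$, and Lemma A.3 give
$$\mathbf E|S_\ell(t)|^p\le C\,\mathbf E\Big(\sum_i\nu_{i\ell}(t)^2\Big)^{p/2}\le C(\Lambda t)^p.$$
For $a\in\mathcal A$, at most $C_2K4^{-k}$ cells have $a_\ell=2^kr$. By Hölder's inequality,
$$\mathbf E\max_{\mathcal A}\sum_\ell|S_\ell(a_\ell)|\le\sum_{k\ge0}(C_2K4^{-k})^{1-1/p}\Big(\sum_\ell\mathbf E|S_\ell(2^kr)|^p\Big)^{1/p}\le CK\lambda\sum_{k\ge0}2^{-k(1-2/p)}.$$
The series converges because $p>2$. ∎
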